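# The measurement-driven quantum SAT solver on easy formulas: Four runtime classes at a fixed rotation angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measurement-driven SAT solver of Benjamin, Zhao and Fitzsimons stores truth values in non-orthogonal states and filters them by repeated clause checks. Schreiber, Kramer, Nietner and Eisert showed that a suitable rotation angle makes it run in polynomial time on unate formulas. We ask which kinds of constraints permit such a speed-up. We answer this for every finite Boolean constraint language containing the unit clauses, with each constraint encoded by its prime implicates. The cost is that of preparing a ground state to the tolerance of the solver's readout, using the best fixed angle and the best order of checks. Its worst-case value is always one of $n^{O(1)}$, $n^{(1/2+o(1))\log_2 n}$, $2^{\Theta(n\log\log n/\log n)}$ and $2^{\Theta(n)}$. The second class contains 2-SAT, the third Horn 3-SAT, and the fourth both 3-XOR-SAT and 3-SAT. No complexity assumption is used. The analysis rests on the observation that the rotated Hamiltonian of a set of Horn rules generates a kinetically constrained model of a glass.

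## I. Introduction

The solver of Ref. [2] represents TRUE and FALSE by two qubit states with overlap $\cos\theta$. It measures one projector per clause, repeatedly, and restarts whenever a check fails. A small angle makes failures rare, but it can make convergence slow. Ref. [1] quantifies this trade-off and shows that an angle of order $n^{-1/2}$ gives polynomial time on unate formulas, where all checks commute. It leaves open whether the runtime on 2-SAT is polynomial or exponential.

Unate formulas require no inference. This suggests a broader question: *which forms of logical inference can the clause checks carry out, and at what price?* We study it in Schaefer's setting [3], where the allowed constraints come from a fixed finite language. We assume that the language contains the unit clauses, since the readout of Ref. [1] fixes variables.

Our conceptual contribution, in Section III, is an exact dictionary for Horn formulas. In a suitable basis, each qubit is a site that may hold a particle. The clause $a\wedge b\to v$ resamples site $v$ whenever $a$ and $b$ are occupied, and the equilibrium density of particles is $\sin^2\theta$. A good success probability requires a low density. At low density, every intermediate conclusion that must be kept in memory is expensive.

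In Section IV we determine the resulting costs, and also treat the languages to which the dictionary does not apply. Exactly four behaviors occur (Theorem 15).

- Propagating equalities takes polynomial time.
- Propagating implications takes time $n^{(1/2+o(1))\log_2 n}$. The cost on 2-SAT is therefore neither polynomial nor exponential.
- Horn inference with bounded clause width takes time $2^{\Theta(n\log\log n/\log n)}$.
- All remaining languages take time $2^{\Theta(n)}$, including linear equations over $\mathbb F_2$ with three variables each.

The upper bounds are attained by the algorithm of Ref. [1], with an angle and a number of cycles that depend only on the language and on $n$. The lower bounds allow the angle and the whole sequence of checks to depend on the instance, and they also cover amplitude amplification. They concern state preparation at one fixed angle, to the tolerance prescribed in Ref. [1]. We make no claim about evolving angles or other readouts.

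## II. Background

### A. Boolean constraint languages

A *language* $\Gamma$ is a finite set of Boolean relations that includes $\{0\}$ and $\{1\}$. Let $k$ be its largest arity. A *$\Gamma$-formula* is a conjunction of relations from $\Gamma$, applied to variables (repetitions allowed) or constants.

To obtain clauses, we write each relation as the conjunction of its prime implicates, that is, the minimal clauses it implies. We then substitute the arguments, simplify, and discard duplicates. This leaves $m=O(n^k)$ clauses. Implicit constants may depend on $\Gamma$, and $\log$ has base 2.

A clause is *negative* or *positive* if all its literals are. It is *Horn* if it has at most one positive literal. The *dual* of a language is obtained by exchanging TRUE and FALSE. The *type* of $\Gamma$ is the first of the following that applies to $\Gamma$ or to its dual.

- **Type I.** All relations are conjunctions of unit clauses, equalities and disequalities, or all are conjunctions of unit clauses, equalities and negative clauses.
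- **Type II.** All relations are 2-CNFs, or all are conjunctions of unit clauses, implications $x\to y$ and negative clauses.
- **Type III.** All relations are conjunctions of Horn clauses.
- **Type IV.** None of the above applies.

Resolution preserves these clause shapes, so the prime implicates have them too. In type I, a prime implication arises from a chain of equalities or disequalities, and its converse is then prime as well. Classically, satisfiability is in $\mathsf L$ for type I, $\mathsf{NL}$-complete for type II, $\mathsf P$-complete for type III, and $\oplus\mathsf L$- or $\mathsf{NP}$-complete for type IV [4].

We say that $\Gamma$ *defines* a relation if the relation is equivalent to a $\Gamma$-formula on the same variables.

**Lemma 1 (Definable relations, from Refs. [5–7]).** *After passing to the dual if necessary:*

1. *A language of type II defines $x\to y$ or $(x\vee y)\wedge(x'\ne x)\wedge(y'\ne y)$.*
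2. *A language of type III defines $x\leftrightarrow (y\wedge z)$, and hence also $x\to z$.*
3. *A language of type IV defines $R(x,y,z)\wedge(x'\ne x)\wedge(y'\ne y)\wedge(z'\ne z)$, where $R$ is either even parity or "exactly one is true".*

*Proof.* By Post's lattice and the bases in Ref. [5], the co-clone generated by $\Gamma$ is, up to duality, $\mathrm{IM}_2$, $\mathrm{IS}^r_{00}$ or $\mathrm{ID}_2$ for type II. It is $\mathrm{IE}_2$ for type III, and $\mathrm{IL}_2$ or $\mathrm{BR}$ for type IV. Every generating language defines the minimal weak base of its co-clone without quantifiers or equality [6], [7, Theorem 7]. Substituting constants into the weak bases in [7, Table 1] gives the stated relations. ∎

### B. The East model and pebble games

In a *kinetically constrained model* [8], each site is resampled at rate one, becoming occupied with probability $q$, provided that a local condition holds. In the *East model* on sites $1,\dots,\ell$, site 1 is unconstrained and site $j+1$ requires a particle at $j$. We use two known facts.

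**(E1)** For $0<q<1$, the spectral gap is at least some $\gamma(q)\in(0,1]$ independent of $\ell$, where $\log(1/\gamma(q))=(\tfrac12+o(1))\log^2(1/q)$ as $q\to0$ [9, 10]; see [11, Proposition 1.4].

**(E2)** The configurations reachable from the empty one with at most $b$ particles at any time lie in the first $2^b-1$ sites. There are at most $2^{b^2/2+O(b\log b)}$ of them [12].

In the *black pebble game* on a directed acyclic graph (DAG), a vertex may be pebbled when all its predecessors carry pebbles, and pebbles may be removed freely. In the *reversible* game, removal requires the same condition as placement.

**(P1)** In an $n$-vertex DAG of bounded in-degree, any single-vertex configuration can be reached reversibly from the empty one with $O(n/\log n)$ pebbles. This is the bound of Dymond and Tompa [14] combined with Chan's equivalence of games [15].

**(P2)** There are $n$-vertex DAGs of in-degree at most 2 with a vertex that requires $\Omega(n/\log n)$ black pebbles [13].

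In (P2) we may assume bounded out-degree. To arrange this, replace the edges leaving each vertex by a binary tree. A pebbling of the new graph projects to a pebbling of the old one, and the size grows by a constant factor.

### C. Related works

Refs. [1, 2] prove a general exponentially small lower bound on the gap, which gives no improvement over exhaustive search. Refs. [16, 17] study evolving angles, and Ref. [17] gives conditions under which the gap closes as $\theta\to0$. The hardness argument in Ref. [1] assumes the exponential time hypothesis, which recent preprints claim to refute (see Ref. [18]). We know of no earlier unconditional superpolynomial lower bound that holds at every angle.

Writing the East generator as a frustration-free Hamiltonian is standard; see, for example, Ref. [19]. Its appearance in the SAT solver seems not to have been noticed.

The closest analogues of our lower bounds come from proof complexity. Implication chains need logarithmic Nullstellensatz degree [20], and Nullstellensatz refutations of pebbling formulas correspond to reversible pebblings [21]. For the tight bounds below, the number of configurations on top of such a barrier matters as well as its height. For linear equations we use the pseudo-expectation of Grigoriev and Schoenebeck [22, 23].

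## III. The solver as a kinetically constrained model

### A. Encoding and cost

Fix $\theta\in(0,\pi/2]$ and put $c=\cos\theta$ and $q=\sin^2\theta$. TRUE and FALSE are encoded by

$$|\theta\rangle=\cos\tfrac\theta2\,|+\rangle-\sin\tfrac\theta2\,|-\rangle,\qquad |\bar\theta\rangle=\cos\tfrac\theta2\,|+\rangle+\sin\tfrac\theta2\,|-\rangle ,$$

and an assignment $x$ by the corresponding product state $|\Theta_x\rangle$. On qubit $v$, let

$$D_v=I-|\theta\rangle\langle\theta|,\qquad N_v=I-|\bar\theta\rangle\langle\bar\theta| .$$

The projector $P_i$ of clause $i$ is the product of $D_v$ over its positive literals and $N_v$ over its negative literals. The kernel of $H=\sum_iP_i$ is spanned by the states of the satisfying assignments [2]. We write $P_{\rm GS}$ for the projector onto it and $\Delta(H)$ for the least positive eigenvalue.

The solver starts in $|\psi_0\rangle=|+\rangle^{\otimes n}$. Negating a variable is conjugation by a Pauli $X$, which fixes this state, so we may negate variables freely in the analysis. Since $q/4\le\sin^2(\theta/2)\le q/2$, the overlap $\kappa=\langle\Theta_x|\psi_0\rangle=\cos^n(\theta/2)$ satisfies

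$$e^{-qn}\le\kappa^2\le e^{-qn/4}. \tag{1}$$

A *run* consists of an angle and a sequence of clauses $i_1,\dots,i_L$. Put $|\psi_j\rangle=(I-P_{i_j})|\psi_{j-1}\rangle$. All checks pass with probability $p=\|\psi_L\|^2$. The run has *tolerance* $\epsilon$ if $\|P_{\rm GS}\psi_L\|\ge(1-\epsilon)\|\psi_L\|$. We call it *accurate* if it has tolerance $q/8$, the more lenient of the two values used in Ref. [1]. Define

$$T_\Gamma(n)=\max_\phi\ \inf_{\text{accurate runs}}\frac{L+1}{p},$$

where $\phi$ ranges over the satisfiable $\Gamma$-formulas with at most $n$ variables.

We prove all lower bounds for the smaller quantity $\max(L,p^{-1/2})$. They therefore remain valid when failed attempts are aborted early or amplitude amplification is used.

For a satisfiable formula on $r$ variables, the general gap bound [1, Appendix A] gives $\Delta\ge q^r\big(\frac{1-c}{1+c}\big)^r\ge(q^2/4)^r$. Hence, if a clause $C$ follows from a satisfiable set $\mathcal C$ of clauses, and together they involve $r$ variables, then

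$$P_C\le(4/q^2)^r\sum_{i\in\mathcal C}P_i. \tag{2}$$

### B. Horn formulas as Markov chains

Let $q<1$. A Horn clause is either negative or a *rule* $B\to v$, where $B$ is a possibly empty set of variables not containing $v$. Let $H_0$ be the sum of the projectors of the rules.

On each qubit, choose the orthonormal basis with $|\circ\rangle=|\bar\theta\rangle$ and

$$|\theta\rangle=\sqrt{1-q}\,|\circ\rangle+\sqrt q\,|\bullet\rangle,\qquad |+\rangle=\cos\tfrac\theta2\,|\circ\rangle+\sin\tfrac\theta2\,|\bullet\rangle. \tag{3}$$

A basis state $|S\rangle$ is labeled by its *configuration*, the set $S$ of occupied sites. Let $\pi$ be the product measure of density $q$. For a real function $f$ on configurations, write $|f\rangle=\sum_Sf(S)\sqrt{\pi(S)}\,|S\rangle$. All our operators are real, so real functions suffice. We abbreviate $S\cup\{v\}$ to $S+v$.

**Lemma 2 (Dirichlet form).** *The projector $P$ of the rule $B\to v$ satisfies*

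$$\langle f|P|f\rangle=\sum_{S\supseteq B,\ v\notin S}q\,\pi(S)\,\big(f(S+v)-f(S)\big)^2 .$$

*Proof.* By Eq. (3), $N_u$ multiplies $f$ by the indicator of $u\in S$. The operator $D_v$ subtracts from $f$ its $\pi$-average over site $v$. ∎

Thus $H_0$ is the generator of a kinetically constrained model, with Dirichlet form $\mathcal E(f)=\langle f|H_0|f\rangle$. Its *legal moves* insert or delete $v$ when $B\subseteq S$ for some rule $B\to v$. The formula $x_1\wedge(x_1\to x_2)\wedge\dots\wedge(x_{\ell-1}\to x_\ell)$ gives exactly the East model.

Let $\mathrm{cl}(S)$ be the closure of $S$ under the rules. The configurations split into *sectors* $\Omega_A=\{S:\mathrm{cl}(S)=A\}$, whose spans are invariant under every $P_i$. A sector $\Omega_A$ is closed under adding elements of $A$. We say that it has *relaxation time at most $K$*, where $K\ge1$, if every $f$ supported on it satisfies

$$\min_{\bar f\in\mathbb R}\sum_{S\in\Omega_A}\pi(S)\,(f(S)-\bar f)^2\le K\,\mathcal E(f).$$

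**Lemma 3 (Negative clauses).** *On a sector with relaxation time at most $K$, the Hamiltonian $H$ has no eigenvalue in $(0,q^k/(2K))$.*

*Proof.* Let $|\omega\rangle$ be the unit vector given by a constant function on $\Omega_A$. On the sector, $H_0\ge(I-|\omega\rangle\langle\omega|)/K$. If no negative clause has all its variables in $A$, then $H=H_0$ there and we are done.

Otherwise, let $B\subseteq A$ be the variable set of such a clause and let $N_B$ be its projector. The map $S\mapsto S\cup B$ preserves the sector, so $\langle\omega|N_B|\omega\rangle\ge q^k$. Any two projectors satisfy $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|$. Therefore

$$KH\ge(I-|\omega\rangle\langle\omega|)+N_B\ge1-\sqrt{1-q^k}\ge q^k/2.\qquad∎$$

The next lemma is an instance of the canonical path method [24]. Put $V(R)=\sum_{j\le R}\binom nj$.

**Lemma 4 (Paths with few extra particles).** *Suppose that each $S$ in a family $\mathcal F$ is joined to a configuration $\sigma(S)$ by legal moves, through supersets of $S$ with at most $R$ extra elements. Then*

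$$\sum_{S\in\mathcal F}\pi(S)\big(f(\sigma(S))-f(S)\big)^2\le V(R)^2q^{-R}\,\mathcal E(f).$$

*Proof.* We may take the paths to be simple, so each has fewer than $V(R)$ moves. A move $\{U,U+v\}$ on the path of $S$ has weight at least $q\pi(U)\ge q^R\pi(S)$ in $\mathcal E$. It lies on the paths of at most $V(R)$ sets $S$. Apply Cauchy–Schwarz along each path and sum. ∎

### C. Structure of the analysis

For upper bounds, a gap is needed only on a subspace that carries almost all of the initial state.

**Lemma 5 (Convergence).** *Let the formula be satisfiable, and let $\mathcal K$ be a subspace invariant under all $P_i$. Suppose that $H$ has no eigenvalue in $(0,\lambda)$ on $\mathcal K$, where $\lambda\le1$. Suppose also that the component of $\psi_0$ orthogonal to $\mathcal K$ has squared norm at most $\epsilon\kappa^2$, where $\epsilon\le1/2$. Then cycling through the clauses reaches tolerance $\epsilon$ with*

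$$L=O\big(m^3\lambda^{-1}(n+\log(1/\epsilon))\big),\qquad p\ge\kappa^2 .$$

*Proof.* The ground-space component never changes and has squared norm at least $\kappa^2$. By the detectability lemma [25], each cycle divides the squared norm of the excited component in $\mathcal K$ by at least $1+\lambda/m^2$. Once this is below $\epsilon\kappa^2$, the total excited weight is at most $2\epsilon\kappa^2$. Finally, $(1+2\epsilon)^{-1/2}\ge1-\epsilon$. ∎

A small gap alone does not bound the length of an accurate run. For lower bounds we need a *decoy*: a vector that almost passes every check, overlaps the initial state about as much as the solution does, and differs from the solution.

**Lemma 6 (Decoys).** *Let a formula on $n$ variables have a unique solution, with state $\Theta$.*

*(a) Every accurate run has $p\le2e^{-qn/4}$.*

*(b) Let $q\le0.09$. Let $\xi$ be a real vector with $\|\xi\|\le1$ and $\|P_i\xi\|\le\eta$ for all $i$. Suppose that $\alpha=\langle\xi|\Theta\rangle$ and $\beta=\langle\xi|\psi_0\rangle/\kappa$ satisfy*

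$$\alpha\le c^8,\qquad 1-\beta\le(1-\alpha)/4. \tag{4}$$

*Then every accurate run at this angle has $L\eta^2\ge q^2\kappa^2/4$.*

*Proof.* Write $\psi_L=\kappa(\Theta+\delta)$ with $\delta\perp\Theta$, and put $t=\tan(\theta/2)$. Since $1-q/8\ge\cos(\theta/2)$, accuracy gives $\|\delta\|\le t\le1$. Part (a) follows from Eq. (1).

For (b), we have $c\ge0.95$, so

$$1-\alpha\ge1-c^8\ge8c^7(1+c)\,t^2\ge8t^2 .$$

Hence $\langle\xi|\delta\rangle\le t\sqrt{1-\alpha^2}\le t\sqrt{2(1-\alpha)}\le(1-\alpha)/2$. With Eq. (4), this yields

$$\langle\xi|\psi_0-\psi_L\rangle=\kappa\big(\beta-\alpha-\langle\xi|\delta\rangle\big)\ge\kappa(1-\alpha)/4\ge2\kappa t^2\ge\kappa q/2 .$$

On the other hand, $\psi_0-\psi_L=\sum_jP_{i_j}\psi_{j-1}$ and $\sum_j\|P_{i_j}\psi_{j-1}\|^2=1-p$. By Cauchy–Schwarz, the left-hand side is at most $\eta\sqrt L$. ∎

For Horn formulas, decoys come from sets in which the Markov chain is trapped. For a set $\mathcal R$ of configurations, let $\partial\mathcal R$ consist of the larger endpoints of the legal moves that have exactly one endpoint in $\mathcal R$. Let $\pi'$ be the product measure of density $1-c$.

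**Lemma 7 (Traps).** *Consider rules of bounded width on $n$ variables such that $\mathrm{cl}(\emptyset)$ contains every variable. Let $\phi$ be an equivalent formula of bounded width, each of whose clauses follows from $O(1)$ of the rules. Let $q\le0.09$ and $\emptyset\in\mathcal R$. If $\alpha=\sqrt{\pi(\mathcal R)}$ and $\beta=\pi'(\mathcal R)/\alpha$ satisfy Eq. (4), then every accurate run on $\phi$ at this angle has*

$$L\ge q^{O(1)}e^{-3qn}/\pi(\partial\mathcal R).$$

*Proof.* The solution state corresponds to the constant function 1. Take $\xi=|\mathbf 1_{\mathcal R}\rangle/\sqrt{\pi(\mathcal R)}$. Eq. (3) gives $\sqrt{\pi(S)}\langle S|\psi_0\rangle=\kappa\pi'(S)$, so the two overlaps are as stated.

By Lemma 2, each rule has $\|P\xi\|^2\le\pi(\partial\mathcal R)/\pi(\emptyset)\le e^{2qn}\pi(\partial\mathcal R)$. By Eq. (2), the clauses of $\phi$ satisfy the same bound up to a factor $q^{-O(1)}$. Apply Lemma 6(b) and Eq. (1). ∎

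## IV. Analysis of the four input classes

### A. Equalities, implications and 2-SAT

**Theorem 8 (Gap for types I and II).** *Let $0<q<1$ and $n\ge2$. Every satisfiable formula over a language of type I or II has*

$$\Delta(H)\ge\frac{q^{k+1}}{10\,n^2\Lambda},$$

*with $\Lambda=1/\gamma(q)$. For type I, one may also take $\Lambda=n^4/q$. In particular, every satisfiable 2-CNF has $\Delta(H)\ge q^3\gamma(q)/(10n^2)$.*

*Proof.* If the formula is a 2-CNF, negate variables so that the all-FALSE assignment satisfies it. Otherwise pass to the dual if necessary. The formula now consists of positive unit clauses, implications and negative clauses. In type I, every implication occurs together with its converse.

*Step 1: derived rules.* We claim that $N_aD_v\le\Lambda H_0$ whenever $v\ne a$ is reachable from $a$ by implications, and that $D_v\le\Lambda H_0$ whenever $v\in\mathrm{cl}(\emptyset)$.

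Take a simple path $a\to u_1\to\dots\to u_\ell=v$. Its projectors commute with $N_a$, so (E1) gives

$$H_0\ge N_a\Big(D_{u_1}+\sum_{j<\ell}N_{u_j}D_{u_{j+1}}\Big)\ge\gamma(q)\,N_aD_v .$$

If $v\in\mathrm{cl}(\emptyset)$, start the path at a unit clause $u_1$ and omit $N_a$.

In type I, one can instead go from $S$ to $S+v$ by walking a particle along the path. Start after the last occupied site, or at the unit clause if there is none. Repeatedly insert the next site and then delete the previously inserted one, using the converse implication. Lemma 4 with $R=2$ gives the claim with $\Lambda=qV(2)^2q^{-2}\le n^4/q$.

*Step 2: relaxation in a sector.* Consider the implication graph on $A\setminus\mathrm{cl}(\emptyset)$. Let $J_1,\dots,J_s$ be its strongly connected components without incoming edges. Then $\Omega_A$ consists of the subsets of $A$ that meet every $J_j$.

The measure $\pi$ restricted to $\Omega_A$ is therefore a product, with one factor for each $J_j$ and one for each remaining site of $A$. By the Efron–Stein inequality, the variance of $f$ is at most the sum of its averaged variances in these factors. We weight all sums by $\pi$ without normalizing.

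Consider a remaining site $v$. Either $v\in\mathrm{cl}(\emptyset)$, or every $S\in\Omega_A$ contains some $a\ne v$ from which $v$ is reachable. By Step 1, this factor contributes at most $n\Lambda\mathcal E(f)$.

For a component $J$, fix the configuration outside $J$, and let $\mathbb E$ denote the unconditioned average over the sites of $J$. For $a\in J$, put

$$f_a=\mathbb E[f\mid a\in S],\qquad e_a=\mathbb E\big[\mathbf 1_{a\in S}(f-f_a)^2\big].$$

Efron–Stein on $J\setminus\{a\}$ and Step 1 show that the weighted sum of $e_a$ over the outside configurations is at most $n\Lambda\mathcal E(f)$.

Fix $a_0\in J$. Restricting to the event $a,a_0\in S$ gives $q^2(f_a-f_{a_0})^2\le2e_a+2e_{a_0}$. Consequently,

$$\mathbb E\big[\mathbf 1_{S\cap J\ne\emptyset}(f-f_{a_0})^2\big]\le\sum_{a\in J}\big(e_a+q(f_a-f_{a_0})^2\big)\le\frac1q\sum_{a\in J}(3e_a+2e_{a_0}).$$

So $J$ contributes at most $5|J|n\Lambda\mathcal E(f)/q$. Every sector thus has relaxation time at most $5n^2\Lambda/q$, and Lemma 3 finishes the proof. ∎

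The gap for 2-SAT is therefore inverse polynomial at every constant angle. A polynomial runtime would also require $q=O(\log n/n)$, and at that density implications propagate too slowly.

**Theorem 9 (Lower bound for type II).** *For every language of type II, there are uniquely satisfiable formulas with at most $n$ variables on which every accurate run has*

$$\max(L,p^{-1/2})\ge n^{\frac12\log n-O(\log\log n)} .$$

*Proof.* Put $b=\lfloor\log n-4\log\log n\rfloor$ and $W=2^b$. On $9W$ variables, grouped into pairs $(x_j,x_j')$, take the rules

$$x_1,\qquad x_j\to x_{j+1},\qquad x_j\leftrightarrow x_j' .$$

Either relation in Lemma 1(1) implements this chain link by link. For the second relation, the primed variables are the negations of the variables used in the $\Gamma$-formula. Add $\lfloor n/2\rfloor$ further variables, each fixed by a unit clause.

If $q>(\log n)^3/n$, then Lemma 6(a) gives $p\le e^{-\Omega(\log^3n)}$, which suffices. So assume $q\le(\log n)^3/n$, which implies $qW\le1/\log n$. The state is a product across the chain and the added variables. An accurate run therefore restricts to an accurate run on the chain, and we work with the chain alone.

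Call a pair occupied if it contains a particle. A legal move either leaves the set of occupied pairs unchanged or changes it by an East move. Let $\mathcal R$ be the set of configurations reachable from $\emptyset$ with fewer than $b$ occupied pairs at all times.

By (E2), these configurations use only the first $W$ variables. Hence $\alpha\le c^{8W}$ and $\beta\ge\pi'(\emptyset)/\alpha\ge c^W$. Since $c^W\to1$, we have $1-c^W\le(1-c^{8W})/4$ for large $n$, so Eq. (4) holds.

A configuration in $\partial\mathcal R$ has exactly $b$ occupied pairs, in one of the patterns counted in (E2). Thus $\pi(\partial\mathcal R)\le2^{b^2/2+O(b\log b)}(2q)^b$. Lemma 7 and $q\le2^{-b}$ give

$$L\ge q^{-b+O(1)}\,2^{-b^2/2-O(b\log b)}\ge2^{b^2/2-O(b\log b)} .\qquad∎$$

### B. Horn-SAT

For general Horn formulas we bound the gap only in sectors that have a small generating set.

**Theorem 10 (Upper bound for type III).** *Let $q=1/\ln n$, and let $\epsilon$ be any inverse polynomial in $n$. On every satisfiable Horn formula of bounded width, cycling through the clauses reaches tolerance $\epsilon$ with $L/p\le2^{O(n\log\log n/\log n)}$.*

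*Proof.* We may assume that $n$ is large. Given $S$, assign to each element of $\mathrm{cl}(S)\setminus S$ the rule that first derives it. This defines a DAG on $\mathrm{cl}(S)\setminus S$ of in-degree less than $k$, and its reversible pebblings are sequences of legal moves. By (P1), any $v\in\mathrm{cl}(S)\setminus S$ can be added to $S$ through supersets with at most $b=O(n/\log n)$ extra elements.

Put $s=\lceil4qn\rceil$ and $R=s+b$. Consider a sector $\Omega_A$ that contains a set $G$ with $|G|\le s$. Let $\bar f$ be the mean of $f$ on the subcube $Q=\{U:G\subseteq U\subseteq A\}$. Then

$$\sum_{S\in\Omega_A}\pi(S)(f(S)-\bar f)^2\le2\sum_{S\in\Omega_A}\pi(S)\big(f(S)-f(S\cup G)\big)^2+2q^{-s}\sum_{U\in Q}\pi(U)(f(U)-\bar f)^2 .$$

Lemma 4 bounds the first sum on the right, because the elements of $G$ can be added one at a time. By Efron–Stein, the second sum is at most

$$\sum_{v\in A\setminus G}\ \sum_{U\in Q,\ v\notin U}q\,\pi(U)\big(f(U+v)-f(U)\big)^2,$$

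and Lemma 4 applies for each $v$. The relaxation time is therefore at most

$$4nV(R)^2q^{-2R}=2^{O(n\log\log n/\log n)} .$$

Let $\mathcal K$ be the span of all such sectors. It contains every $|S\rangle$ with $|S|\le s$. By Eqs. (3) and (1), the weight of $\psi_0$ outside $\mathcal K$ is at most

$$\binom ns(q/2)^s\le(e/8)^s\le e^{-4qn}\le e^{-3qn}\kappa^2\le\epsilon\kappa^2 .$$

Apply Lemmas 3 and 5. ∎

A pebbling barrier of $\Theta(n/\log n)$ particles does not by itself give a matching lower bound, since that many particles are typical at density $q\approx1/\log n$. We construct a barrier on which the particles must occur in nearby *pairs*.

Take a bounded-degree DAG from (P2) with $\Theta(n)$ vertices and hard vertex $z$. Attach eight new sinks $y_1,\dots,y_8$, each with the single predecessor $z$, and call the result $G$. Form a graph $G'$ with one copy of each $y_j$ and two copies of every other vertex. For each edge $(a,v)$ of $G$, join every copy of $a$ to every copy of $v$.

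The formula has a variable for each vertex and each edge of $G'$, and the following constraints.

- Each source of $G'$ is fixed to TRUE by a unit clause.
- Each edge $e=(w',w)$ has the implication $w'\to e$.
- Each non-source vertex $w$ is the root of a binary tree whose leaves are its two or four incoming edges. Any further nodes are fresh variables. A node $u$ with children $l,r$ has the rules $l\wedge r\to u$, $u\to l$ and $u\to r$, which together say $u\leftrightarrow(l\wedge r)$.

The unique solution is all-TRUE. By Lemma 1(2), every language of type III, or its dual, implements the formula constraint by constraint.

The *block* of a vertex of $G$ consists of its copies and their trees. The blocks are disjoint and have at most 14 variables each. An edge of $G$ is *crowded* in a configuration if its two blocks together contain at least two particles.

**Lemma 11 (Crowding).** *There is $b=\Omega(n/\log n)$ with the following property. Any sequence of legal insertions and arbitrary deletions that leads from $\emptyset$ to a configuration containing some $y_j$ passes through a configuration with $b$ vertex-disjoint crowded edges.*

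*Proof.* Call an edge $e$ of $G'$ *closed* if there is a particle on the tree path from the leaf $e$ to its root, endpoints included. Call a directed path in $G$ *obstructed* if each of its lifts to $G'$ contains a closed edge. Let $Z$ be the set of vertices on minimal obstructed paths.

We first bound $|Z|$. Let $(a_0,\dots,a_r)$ be a minimal obstructed path. Suppose that the block of some $a_j$ with $j\ge1$ were empty. Then all edges into its copies would be open, so open lifts of $(a_0,\dots,a_{j-1})$ and $(a_j,\dots,a_r)$ could be joined, a contradiction. Thus the blocks of $a_1,\dots,a_r$ are nonempty.

If $r\ge2$, all edges of the path after the first are therefore crowded. If $r=1$ and $a_1$ has two copies, both of their trees contain a particle, so the edge is crowded. Only the eight paths $(z,y_j)$ remain. Since degrees are bounded, $|Z|=O(1+\#\text{crowded edges})$.

Next we maintain a set $M\subseteq Z$ of black pebbles on $G$ that meets every obstructed path. Initially $M$ is empty. Deletions close no new edge. Neither do insertions by unit clauses or by tree rules.

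Consider an insertion of $e$ by the rule $w'\to e$, where $w'$ is a copy of $a$. Since $w'$ is occupied, all edges into $w'$ are closed. Any previously open lift containing $e$ must start with $e$. So every newly obstructed path starts at $a$.

Suppose that such a path avoids $M$, and prepend any predecessor $a'$ of $a$. The longer path is obstructed and does not start at $a$, so it was obstructed before. Hence $a'\in M$. All predecessors of $a$ thus carry pebbles, and we may pebble $a$. Then $M$ again meets every obstructed path.

After each step, remove the pebbles outside the current $Z$. This preserves the invariant, because every obstructed path contains a minimal one.

This procedure never pebbles a sink. When $y_j$ is occupied, the path $(z,y_j)$ is obstructed, so $z\in M$. By (P2), we had $|Z|=\Omega(n/\log n)$ at some time. At that time there were $\Omega(n/\log n)$ crowded edges, and a constant fraction of them are vertex-disjoint. ∎

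**Theorem 12 (Lower bound for type III).** *For every language of type III, there are uniquely satisfiable formulas with at most $n$ variables on which every accurate run has $\max(L,p^{-1/2})\ge2^{\Omega(n\log\log n/\log n)}$.*

*Proof.* Use the formula above, and let $\delta>0$ be a small constant. If $q>\delta\log\log n/\log n$, apply Lemma 6(a).

Otherwise, let $\mathcal R$ consist of the configurations reachable from $\emptyset$ by legal insertions and arbitrary deletions without ever having $b$ vertex-disjoint crowded edges. By Lemma 11, no configuration in $\mathcal R$ contains a $y_j$. Hence $\pi(\mathcal R)\le(1-q)^8$, that is, $\alpha\le c^8$.

The union of two independent samples from $\pi'$ has law $\pi$, and $\mathcal R$ is closed under taking subsets. Thus $\pi(\mathcal R)\le\pi'(\mathcal R)^2$, that is, $\beta\ge1$. So Eq. (4) holds.

Every configuration in $\partial\mathcal R$ has $b$ vertex-disjoint crowded edges. Disjoint edges are crowded independently, each with probability $O(q^2)$. For large $n$, it follows that

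$$\pi(\partial\mathcal R)\le\binom{O(n)}{b}\,O(q^2)^b=O(q^2\log n)^b\le q^{b/2}.$$

Lemma 7 gives $L\ge q^{-b/2+O(1)}e^{-3qn}$. Since $\log(1/q)\ge\frac12\log\log n$, the claim follows when $\delta$ is small enough. ∎

### C. Linear equations and NP-complete languages

We need an expanding linear system with a unique solution. The proof is a routine union bound, given in Appendix A.

**Lemma 13 (Expanding systems).** *There is $\rho>0$ such that, for all large $\nu$, there are linear forms $A_1,\dots,A_{7\nu}$ on $\mathbb F_2^\nu$, each a sum of three not necessarily distinct coordinates, with two properties. Their only common zero is $0$. Any sum of $u\le\rho\nu$ of them has at least $3u/4$ nonzero coefficients.*

**Theorem 14 (Lower bound for type IV).** *For every language of type IV, there are uniquely satisfiable formulas with at most $n$ variables on which every accurate run has $\max(L,p^{-1/2})\ge2^{\Omega(n)}$.*

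*Proof. The formula.* Since $7\nu>\nu$, some standard basis vector $\tau$ lies outside the image of $x\mapsto(A_ix)_i$. The system

$$A_ix=\tau_iz_1\quad(1\le i\le7\nu),\qquad z_1=\dots=z_8$$

then has only the zero solution. Split its one four-term equation using an auxiliary variable, so that all equations have the form $u+v+w=0$, with constants allowed.

Give every variable a negated copy and apply Lemma 1(3). If $R$ is parity, this implements the system. If $R$ is "exactly one", implement $u+v+w=0$ with four fresh variables, also given negated copies, and the constraints

$$R(s_{10},s_{11},\neg u),\quad R(s_{00},s_{01},u),\quad R(s_{01},s_{11},\neg v),\quad R(s_{00},s_{10},v),\quad R(s_{01},s_{10},\neg w).$$

The first four force $s_{ij}$ to be the indicator of $(u,v)=(i,j)$, and the last imposes the equation.

We obtain a uniquely satisfiable formula on $n=\Theta(\nu)$ variables. Now give all $z_j$ the wrong value 1. Each variable $w$ then has an intended value $g_w(x)$ that depends on at most three coordinates of $x$. For each clause there is a single equation $A_ix=\tau_i$ that guarantees that the intended values satisfy it.

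*The pseudo-expectation.* We follow Refs. [22, 23]. Put $d=\rho\nu/6$. For a linear form $F$ on at most $d$ coordinates, set

$$\tilde{\mathbb E}\,(-1)^{Fx}=(-1)^{\sum_{i\in U}\tau_i}\quad\text{if }F=\sum_{i\in U}A_i\text{ with }|U|\le\rho\nu/2,$$

and set it to 0 if there is no such $U$. Extend linearly.

By expansion, $U$ is unique and $|U|\le4d/3\le\rho\nu/4$. So on any set $X$ of at most $d$ coordinates, the forms with nonzero value form a subspace, and the value is a character of that subspace. On functions of $X$, therefore, $\tilde{\mathbb E}$ is the average over a nonempty affine space. This space satisfies every equation $A_ix=\tau_i$ supported in $X$.

*The decoy.* Let $|S\rangle_\pm$ have $|-\rangle$ on $S$ and $|+\rangle$ elsewhere. Let $\mu$ be the product measure of density $\sin^2(\theta/2)$, and put $d'=\lfloor d/3\rfloor-1$. Define

$$\xi=\sum_S\sqrt{\mu(S)}\ \tilde{\mathbb E}\Big[(-1)^{\sum_{w\in S}g_w(x)}\Big]\,|S\rangle_\pm ,$$

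where $S$ ranges over the sets with at most $d'$ elements outside $\{z_1,\dots,z_8\}$. This is a truncation of the formal average of $|\Theta_{g(x)}\rangle$.

Each pseudo-expectation lies in $[-1,1]$, so $\|\xi\|\le1$. The term $S=\emptyset$ gives $\beta=1$. On the $z_j$, the vector $\xi$ has the tensor factor $|\theta\rangle^{\otimes8}$, whereas the solution has $|\bar\theta\rangle^{\otimes8}$. Thus $\alpha\le c^8$, and Eq. (4) holds.

Fix a clause, and decompose $\xi$ orthogonally according to the part $S_0$ of $S$ outside the clause. If $|S_0|\le d'-k$, the component is unaffected by the truncation. Together with the clause's equation, it involves at most $3d'+3\le d$ coordinates of $x$. It is therefore a linear combination of encodings of assignments that satisfy the clause, and the clause projector annihilates it. Hence we may take

$$\eta^2=\mu(|S|>d'-k)\le2^nq^{d'-k}.$$

Lemma 6(b) and $\kappa^2\ge2^{-n}$ give $L\ge4^{-n-1}q^{-(d'-k-2)}$. As $d'=\Omega(n)$, this is at least $2^n$ whenever $q$ is below a suitable constant. For larger $q$, apply Lemma 6(a). ∎

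### D. Overall time complexity

**Theorem 15 (Classification).** *Let $\Gamma$ be a finite Boolean language containing both unit constraints and encoded by prime implicates. The worst-case cost of accurate state preparation at the best fixed angle is as follows.*

| Type | Example | $T_\Gamma(n)$ | Attained at $\sin^2\theta=$ |
|---|---|---|---|
| I | 2-XOR-SAT | $n^{O(1)}$ | $1/n$ |
| II | 2-SAT | $n^{(1/2+o(1))\log_2n}$ | $1/n$ |
| III | Horn 3-SAT | $2^{\Theta(n\log\log n/\log n)}$ | $1/\ln n$ |
| IV | 3-XOR-SAT, 3-SAT | $2^{\Theta(n)}$ | $1$ |

*The same table holds for the amplitude-amplified cost $(L+1)/\sqrt p$.*

*Proof.* For types I and II, take $q=1/n$, so that $p\ge1/e$. Apply Lemma 5 to the whole space, with the gap from Theorem 8 and the estimate (E1). For type III, use Theorem 10. For type IV, one cycle at $\theta=\pi/2$ projects exactly onto the ground space, with $p\ge2^{-n}$. The lower bounds are Theorems 9, 12 and 14. ∎

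**Remark (Finding a solution).** The upper bounds hold for every inverse polynomial tolerance. The readout of Ref. [1] uses $\mathrm{poly}(n,1/q)$ preparations, on formulas obtained by fixing variables. These are again $\Gamma$-formulas, so the upper bounds also hold for finding a satisfying assignment.

**Remark (The tolerance).** The constant in the tolerance is immaterial. The lower bounds persist if $1-q/8$ is replaced by $(1-q/8)^M$ for any fixed integer $M\ge1$. To see this, take $M$ disjoint copies of the hard formula. The overlaps multiply, so the run is accurate on at least one copy.

## V. Open questions and comments

### A. Evolving angles

Lemma 6 uses the fact that the checks conserve the overlap with the solution state. This fails when the angle changes during the run.

**Open problem.** Does the classification survive when the angle may increase between cycles? In particular, does some schedule solve 2-SAT in polynomial time? Such a schedule would contradict, for 2-SAT, the conjecture of Ref. [1] that fixed and evolving angles agree up to polynomial factors.

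### B. Gap amplification

Our runs consist of clause checks only. Spectral gap amplification, as used in Ref. [17], replaces the dependence $1/\Delta$ by $1/\sqrt\Delta$. Theorem 8 then suggests the exponent $\frac14\log_2n$ for 2-SAT. It would be useful to have a matching lower bound in that model.

## VI. Conclusions

For finite Boolean languages with unit clauses, the cost of fixed-angle state preparation falls into four classes. The first three correspond to the languages whose satisfiability problems are in $\mathsf L$, $\mathsf{NL}$-complete and $\mathsf P$-complete. On these languages the rotated Hamiltonian is a kinetically constrained model with penalty terms, and the cost is governed by the number of particles that an inference must hold at once. The polynomial runtime found in Ref. [1] extends to reasoning with equalities, and it already fails for chains of implications.

## References

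[1] F. J. Schreiber, M. J. Kramer, A. Nietner and J. Eisert, *A measurement-driven quantum algorithm for SAT: Performance guarantees via spectral gaps and measurement parallelization*, arXiv:2511.09647.

[2] S. C. Benjamin, L. Zhao and J. F. Fitzsimons, *Measurement-driven quantum computing: Performance of a 3-SAT solver*, arXiv:1711.02687.

[3] T. J. Schaefer, *The complexity of satisfiability problems*, STOC (1978).

[4] E. Allender, M. Bauland, N. Immerman, H. Schnoor and H. Vollmer, *The complexity of satisfiability problems: Refining Schaefer's theorem*, J. Comput. Syst. Sci. 75, 245 (2009).

[5] N. Creignou, P. Kolaitis and B. Zanuttini, *Structure identification of Boolean relations and plain bases for co-clones*, J. Comput. Syst. Sci. 74, 1103 (2008).

[6] H. Schnoor and I. Schnoor, *Partial polymorphisms and constraint satisfaction problems*, LNCS 5250, 229 (2008).

[7] V. Lagerkvist, *Weak bases of Boolean co-clones*, arXiv:1310.3674.

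[8] I. Hartarsky and C. Toninelli, *Kinetically constrained models*, arXiv:2412.13634.

[9] D. Aldous and P. Diaconis, *The asymmetric one-dimensional constrained Ising model*, arXiv:math/0110023.

[10] N. Cancrini, F. Martinelli, C. Roberto and C. Toninelli, *Kinetically constrained spin models*, Probab. Theory Relat. Fields 140, 459 (2008).

[11] P. Chleboun, A. Faggionato and F. Martinelli, *Time scale separation and dynamic heterogeneity in the low temperature East model*, arXiv:1212.2399.

[12] F. Chung, P. Diaconis and R. Graham, *Combinatorics for the East model*, Adv. Appl. Math. 27, 192 (2001).

[13] W. J. Paul, R. E. Tarjan and J. R. Celoni, *Space bounds for a game on graphs*, Math. Systems Theory 10, 239 (1977).

[14] P. W. Dymond and M. Tompa, *Speedups of deterministic machines by synchronous parallel machines*, J. Comput. Syst. Sci. 30, 149 (1985).

[15] S. M. Chan, *Just a pebble game*, CCC (2013).

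[16] Y. Zhang, P. Lewalle and K. B. Whaley, *Solving k-SAT problems with generalized quantum measurement*, arXiv:2406.13611.

[17] A. Mamichev, T. Scharnhorst, Y. Zhang, T. Karmakar, A. Sarlette and K. B. Whaley, *Accelerated quantum Zeno dragging for ground state preparation of frustration-free Hamiltonians*, arXiv:2612.30469.

[18] MIT Hardness Group et al., *ETH is dead, long live SH*, arXiv:2611.02650.

[19] N. Pancotti, G. Giudice, J. I. Cirac, J. P. Garrahan and M. C. Bañuls, *Quantum East model: Localization, nonthermal eigenstates, and slow dynamics*, Phys. Rev. X 10, 021051 (2020).

[20] S. R. Buss and T. Pitassi, *Good degree bounds on Nullstellensatz refutations of the induction principle*, J. Comput. Syst. Sci. 57, 162 (1998).

[21] S. F. de Rezende, O. Meir, J. Nordström and R. Robere, *Nullstellensatz size-degree trade-offs from reversible pebbling*, CCC (2019).

[22] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theor. Comput. Sci. 259, 613 (2001).

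[23] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, FOCS (2008).

[24] P. Diaconis and D. Stroock, *Geometric bounds for eigenvalues of Markov chains*, Ann. Appl. Probab. 1, 36 (1991).

[25] A. Anshu, I. Arad and T. Vidick, *Simple proof of the detectability lemma and spectral gap amplification*, Phys. Rev. B 93, 205142 (2016).

## Appendix A: Proof of Lemma 13

For each *anchor* $j\in\{1,\dots,\nu\}$, take seven forms $x_j+x_r+x_{r'}$, with all indices $r,r'$ independent and uniform.

*Uniqueness.* Let $x$ have weight $w=\delta\nu>0$. Each of the $7w$ forms anchored in its support vanishes at $x$ with probability $2\delta(1-\delta)\le\min(2\delta,1/2)$. The seventh power of this bound is at most $\delta^2/8$. There are at most $(e/\delta)^w$ such vectors. So a nonzero common zero exists with probability at most

$$\sum_{w=1}^{\nu}\Big(\frac{ew}{8\nu}\Big)^w=o(1).$$

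*Expansion.* Fix $u\le\nu/3$ forms with $h$ distinct anchors, and expose their $2u$ random indices one at a time. Call an index a *repeat* if it equals one of these anchors or an earlier index. This has conditional probability at most $3u/\nu$.

If there are fewer than $h+u/8$ repeats, the $3u$ occurrences include more than $15u/8$ distinct coordinates. More than $3u/4$ coordinates then occur exactly once, and they survive in the sum. The probability that some set of $u$ forms has at least $h+u/8$ repeats is at most

$$\sum_{h\le u}\binom\nu h\,2^{7u}\,2^{2u}\Big(\frac{3u}{\nu}\Big)^{h+u/8}\le\Big(2^9e^3\,(3u/\nu)^{1/8}\Big)^u .$$

For a small enough constant $\rho$, the sum over $1\le u\le\rho\nu$ is $o(1)$. Both properties therefore hold simultaneously for large $\nu$. ∎
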